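\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\stat}[1]{\bigskip\noindent\textbf{#1}\ }
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sym}{\mathrm{sym}}

\title{The Cost of Self-Correction\\ on Regular Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a noisy channel on the $r$-ary tree whose starting symbol cannot be reconstructed, and allow each generation to be corrected by an arbitrary rule based on that generation alone. The channel is any finite one with positive entries and at least two different rows, off the Kesten--Stigum line $r\lambda^2=1$. We show that the least expected number of signals that must be changed to reconstruct at generation $n$, with a fixed advantage below the best attainable one, is of order $n\log n$. It is of order $n^2$ if the rules commute with the automorphisms of the tree. The lower bounds rest on hypercontractivity between consecutive generations, which we prove throughout this regime. For the binary symmetric channel read by majority, we find the exact asymptotic trade-off between a budget of changes and the probability of reconstruction. The optimal algorithm switches at the critical point of the Ising model.
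\end{abstract}

\section{Introduction}

A symbol at the root of a tree with $r\ge2$ children per vertex is passed from parent to child through independent copies of a noisy channel, and one tries to recover it from the $n$-th generation. For the binary symmetric channel with distortion $\varepsilon$ and $p=1-2\varepsilon$, this remains possible as $n\to\infty$ exactly when $rp^2>1$ \cite{BRZ,EKPS}. For a general channel with second eigenvalue of modulus $\lambda$, it is possible when $r\lambda^2>1$ \cite{KS,MP}, and sometimes also when $r\lambda^2<1$ \cite{Sly}.

Gandolfi and Guenzani \cite{GG} correct the binary signals along the way, by making blocks of size $M$ agree with their majority every $k$ generations. They prove that large blocks overcome every $\varepsilon<1/2$, and that the critical points of within-descent correction tend to the Ising point $p=1/r$ as $k\to\infty$. Their schemes change on the order of $r^n$ signals up to generation $n$. Their main open problem is to relate the cost of correction to the probability of reconstruction at a given generation, and to find the best algorithm.

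We address this problem by optimizing over all correction rules. A scheme may inspect a whole generation and rewrite it in any way, possibly at random. The one restriction is that nothing but the noisy signals passes to the next generation. We charge one unit for each changed signal and nothing for inspection. If only vertices taking part in a within-generation transmission can change their signals, as in \cite{GG}, then our lower bounds also apply to the number of such transmissions. Success is measured by the advantage, which is the total variation distance between the laws of generation $n$ under two starting symbols.

In sections 2 to 4 the channel is any stochastic matrix with positive entries and at least two different rows, such that $r\lambda^2<1$ and the uncorrected transmission has no reconstruction. Among such matrices without reconstruction, this leaves out only those with $r\lambda^2=1$.

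Section 2 gives two cheap schemes. The first looks after one block of size $O(\log t)$ at a known place in generation $t$. It also needs only $O(\log t)$ within-generation transmissions. The second is symmetric, meaning that it commutes with the automorphisms of the tree. It cannot use a known place, so it maintains one uniform region of size $O(t)$, large enough to be found among $r^t$ candidates.

The main result, in section 4, is that neither scheme can be improved by more than a constant factor. For a fixed advantage below the best one attainable in the class, the least expected cost up to generation $n$ is
\[
\Theta(n\log n)\ \text{ among all schemes},\qquad \Theta(n^2)\ \text{ among symmetric schemes}.
\]
The tool is developed in section 3, where we show that the passage from one uncorrected generation to the next is hypercontractive, uniformly in the generation, and satisfies a reverse inequality as well. One consequence is that corrections which preserve the law of each generation never allow reconstruction, however many signals they change.

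The closest lower bound known to us is that of Makur, Mossel and Polyanskiy \cite{MMP}: a layered noisy network of bounded indegree needs logarithmic width to retain a bit. There the noise can erase an entire layer. Here the layers have $r^t$ vertices, and the scheme may use all of them for free. The entropy estimate in section 3 follows the approach of Martinelli, Sinclair and Weitz \cite{MSW} to logarithmic Sobolev inequalities on trees. Combining hypercontractivity with symmetry to control influences is an idea from the analysis of Boolean functions \cite{KKL,BKS}. Changes made in order to obstruct reconstruction are studied in \cite{HL}.

In section 5 we return to the binary channel, with $rp^2<1$, and read generation $n$ by majority. For every bound $B$ on the number of changes, we determine the best advantage up to an error tending to zero. The budget needed is of order $r^{\gamma n}$, where $\gamma=1/2$ for $p\le1/r$ and $\gamma=1-\log r/(2\log(1/p))$ for $p>1/r$. Above the Ising point it is optimal to correct whole generations from the start until the budget runs out. Below it, one carries the bit in a logarithmic block and spends the rest in the last generation.

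Some questions are left open. We do not identify the constants in front of $n\log n$ and $n^2$, and we do not treat the line $r\lambda^2=1$. Also, our symmetric scheme inspects whole generations, so the least number of within-generation transmissions for symmetric schemes may be much larger than $n^2$.

\section{Reconstruction with few changes}

Let $T_t$ be the $t$-th generation, ordered from left to right. Signals lie in a finite alphabet $\mathcal A$, and $\Omega_t=\mathcal A^{T_t}$ has the Hamming distance $d$. The channel is a stochastic matrix $P$ with positive entries and at least two different rows. Its stationary law is $\pi$, and $\lambda$ is the largest modulus of its eigenvalues other than $1$.

For $x\in\Omega_t$, let $K_t(x,\cdot)$ be the product law on $\Omega_{t+1}$ under which each child of $u$ has law $P(x_u,\cdot)$. The uncorrected transmission is the Markov chain $(\sigma_t)$ with kernels $K_t$ and $\sigma_0\sim\pi$. We write $\mu_t$ for the law of $\sigma_t$, and $\mu_t^a$ for its law given $\sigma_0=a$. Our assumption is
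\begin{equation}\tag{A}
r\lambda^2<1,\qquad\text{and}\qquad\|\mu_t^a-\mu_t\|_{TV}\to0\ \text{ for every }a\in\mathcal A.
\end{equation}
For the binary symmetric channel, (A) is equivalent to $rp^2<1$ \cite{BRZ,EKPS}. Positive constants $c,C$ depend only on $r$ and the channels involved, unless stated otherwise, and may change from line to line.

With $\Lambda=(\max P/\min P)^r>1$ we have
\begin{equation}\label{harnack}
K_t(x',y)\le\Lambda^{d(x,x')}K_t(x,y).
\end{equation}
With $\gamma_j=\max_a\sum_b|P^j(a,b)-\pi(b)|$, the condition $r\lambda^2<1$ gives
\begin{equation}\label{summable}
\sum_{j\ge0}r^j\gamma_j^2<\infty.
\end{equation}

A \emph{scheme} is a sequence of Markov kernels $\Phi_t$ on $\Omega_t$, with $\Phi_0$ the identity. It defines the Markov chain $Y_0,X_0,Y_1,X_1,\dots$ by
\[
X_t\sim\Phi_t(Y_t,\cdot),\qquad Y_{t+1}\sim K_t(X_t,\cdot).
\]
Thus $Y_t$ is generation $t$ as received and $X_t$ is its corrected version. The costs are
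\[
F_t=d(X_t,Y_t),\qquad N_n=F_1+\dots+F_n.
\]
The scheme is \emph{symmetric} if $\Phi_t(\phi y,\phi x)=\Phi_t(y,x)$ for every automorphism $\phi$ of the rooted tree. The within-descent correction of \cite{GG} is an example.

Fix two symbols $a_+,a_-$ with different rows. Let $\PP^\pm$ be the law of the chain when $Y_0=a_\pm$, and let expected costs be taken under $(\PP^++\PP^-)/2$. The advantage
\[
\Delta_n=\|\PP^+(X_n\in\cdot)-\PP^-(X_n\in\cdot)\|_{TV}
\]
is nonincreasing in $n$. Let $\Delta^*$ be the limit of its supremum over all schemes, and $\Delta^*_\sym$ the same limit for symmetric schemes.

\stat{Theorem 2.1} \emph{Assume (A). Then $\Delta^*\ge\Delta^*_\sym>0$, and the following hold.}
\begin{description}
\item[i)] \emph{For every $\delta<\Delta^*$ there is a scheme with $\Delta_n\ge\delta$ for all $n$, and $F_t\le C\log t$ for all large $t$.}
\item[ii)] \emph{For every $\delta<\Delta^*_\sym$ there is a symmetric scheme with $\Delta_n\ge\delta$ for all $n$, and $F_t\le Ct$ for all large $t$.}
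\end{description}

\stat{Proof.} Up to a large generation $t_0$, use any scheme of the class considered, and call $\delta'$ its advantage at $t_0$. Let $s\in\{+,-\}$ be the maximum likelihood decision from $X_{t_0}$. For a symmetric scheme, $s$ is invariant under automorphisms.

We shall overwrite generation $t_0$ in a way that depends only on $s$. We then continue so that, with probability at least $1-\epsilon$, all later generations recover $s$, where $\epsilon\to0$ as $t_0\to\infty$. The advantage is then always at least $\delta'(1-2\epsilon)$, and choosing the initial scheme nearly optimal gives i) and ii). Positivity of $\Delta^*_\sym$ follows too: deciding between $a_+$ and $a_-$ at each $t\le t_0$, and writing the decision everywhere, is symmetric and has $\delta'>0$.

The law $\pi$ is a convex combination of all the rows of $P$ with positive weights, so it is not an extreme point of their convex hull. Hence there are symbols $b_+,b_-$ and $\eta>0$ such that $\pi$, $P(b_+,\cdot)$ and $P(b_-,\cdot)$ are at mutual distance greater than $2\eta$ in the maximum norm. Let $A$ be a large constant.

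i) Fill generation $t_0$ with $b_s$, and let $M_t=\lceil A\log t\rceil$. For $t>t_0$, the first $M_t$ vertices of $T_t$ are children of the first $M_{t-1}$ vertices of $T_{t-1}$. Decide which of the rows $P(b_\pm,\cdot)$ is nearer to the empirical distribution of their signals, and fill them with the corresponding symbol. The probability of a first error at $t$ is at most $Ce^{-cM_t}\le Ct^{-2}$.

ii) Call the descendants in $T_t$ of a vertex of $T_{t-h}$ an $h$-block, and let $h_t=\lceil\log_r(At)\rceil$. To \emph{treat} a block of $T_t$ with sign $s$, fill it with independent symbols of law $\pi$, then choose uniformly an $(h_{t+1}-1)$-block inside it and fill that with $b_s$.

Treat the whole of $T_{t_0}$ with sign $s$. For $t>t_0$, look for $h_t$-blocks whose empirical distribution is farther than $\eta$ from $\pi$. If there is exactly one, treat it with the sign of the nearer row $P(b_\pm,\cdot)$; this is possible since $h_{t+1}-1\le h_t$. Otherwise do nothing. The scheme is symmetric, and $F_t\le r^{h_t}\le rAt$.

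Compare it with the ideal process which always treats, with the true sign $s$, the block $B_t$ formed by the children of the last region filled with $b_s$. The two agree until the empirical distribution of $B_t$ is farther than $\eta$ from $P(b_s,\cdot)$, or that of another $h_t$-block $B$ is farther than $\eta$ from $\pi$. At a given $t$, the first event has probability at most $C\exp(-cr^{h_t})$.

For the second, condition the ideal process on the positions of the treated blocks, which are chosen independently of the signals. Every vertex of $B$ descends, without further correction, from a vertex filled according to $\pi$. So the number of occurrences of a symbol $a$ in $B$ has mean $\pi(a)r^{h_t}$. Reveal the signals of $X_{t_0},\dots,X_{t-1},Y_t$ one at a time. A vertex $w\in T_{t-j}$ with $n_w$ descendants in $B$ moves the conditional mean by at most $2\gamma_jn_w$. Since $n_w\le r^j$ and $\sum_{w\in T_{t-j}}n_w=r^{h_t}$, the squares of these bounds sum to at most $Cr^{h_t}$, by \eqref{summable}.

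Azuma's inequality and a union bound over $B$ now bound the probability of a first disagreement at $t$ by $Cr^te^{-cAt}$. This is summable when $A$ is large. $\blacksquare$

\section{Uncorrected transmission: hypercontractivity of generations}

To show that these costs are necessary, we need a strong form of the absence of reconstruction. In this section expectations refer to the uncorrected transmission. We write $D(\cdot\|\cdot)$ for relative entropy, and $\Ent h=\EE[h\log h]-\EE h\log\EE h$.

\stat{Theorem 3.1} \emph{Assume (A).}
\begin{description}
\item[i)] \emph{Let $P'$ be a stochastic matrix on $\mathcal A$ with positive entries, for instance $P$, and define $K_t'$ from $P'$ as $K_t$ is defined from $P$. There is $q>2$ such that, for all $t$ and all $g:\Omega_{t+1}\to\mathbb R$,}
\[
\|K'_tg\|_{L^q(\mu_t)}\le\|g\|_{L^2(\mu_tK'_t)}.
\]
\item[ii)] \emph{There are $c,C$ such that, for all $t$ and all $B\subseteq\Omega_{t+1}$ with $\mu_{t+1}(B)\ge1/2$,}
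\[
\EE\big[K_t(\sigma_t,B)^{-c}\big]\le C.
\]
\end{description}

Part ii) is a form of reverse hypercontractivity; see \cite{MOS} for product spaces. Part i) already shows that a useful correction must distort the statistics of the generations.

\stat{Corollary 3.2} \emph{Assume (A). If $\mu_t\Phi_t=\mu_t$ for all $t$, then $\Delta_n\le Ce^{-cn}$.}

\stat{Proof.} Apply i) with $P'=P$ to $1+\epsilon g$, where $g$ has mean zero, and let $\epsilon\to0$. This gives $\|K_tg\|_2\le(q-1)^{-1/2}\|g\|_2$. Each $\Phi_t$ preserves means and is a contraction of $L^2(\mu_t)$. So $K_0\Phi_1\cdots K_{n-1}\Phi_n$ has norm at most $(q-1)^{-n/2}$ on functions of mean zero. $\blacksquare$

\bigskip
The proof of the theorem upgrades (A) in three steps. The first is a linearization in the spirit of Janson and Mossel \cite{JM}. The other two adapt the route of \cite{MSW} from concentration at the root to decay of entropy. Note that $\mu_m^a\le\Lambda\mu_m^b$ for all $a,b$ and $m\ge1$, by \eqref{harnack}.

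\stat{Lemma 3.3} \emph{Under (A), there is $\theta\in(0,1)$ such that $\|\mu_m^a-\mu_m\|_{TV}\le C\theta^m$ for all $a$ and $m$.}

\stat{Proof.} Let $x_m=\max_a\chi^2(\mu_m^a\|\mu_m)$. The densities are bounded, so (A) gives $x_m\to0$.

Fix $\ell$ and let $Q=\mu_m^{\otimes T_\ell}$, a law on $\Omega_{m+\ell}$. For $u\in T_\ell$, let $Z_u(b)$ be $d\mu_m^b/d\mu_m-1$, evaluated at the signals below $u$. Under $Q$ the vectors $Z_u$ are independent and centered, and each entry has second moment at most $x_m$. Moreover
\[
\frac{d\mu_{m+\ell}^a}{dQ}=\sum_{z\in\Omega_\ell}\mu_\ell^a(z)\prod_{u\in T_\ell}\big(1+Z_u(z_u)\big).
\]
Expanding the product gives terms indexed by $S\subseteq T_\ell$ which are orthogonal in $L^2(Q)$. The term of $S$ has squared norm at most $x_m^{|S|}$. Since $\sum_b\pi(b)Z_u(b)=0$, the term of $\{u\}$ equals $\sum_b(P^\ell(a,b)-\pi(b))Z_u(b)$, and has squared norm at most $\gamma_\ell^2x_m$. Therefore
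\[
\chi^2(\mu_{m+\ell}^a\|Q)\le r^\ell\gamma_\ell^2x_m+C_\ell x_m^2,
\]
and by convexity the same bound holds for $\mu_{m+\ell}$.

The metric $H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_{\ell^2}$ satisfies $H^2\le\chi^2(\nu\|\nu')$, and also $\chi^2(\nu\|\nu')\le4\Lambda H^2$ when $\nu\le\Lambda\nu'$. The triangle inequality thus yields
\[
x_{m+\ell}\le16\Lambda\big(r^\ell\gamma_\ell^2x_m+C_\ell x_m^2\big).
\]
By \eqref{summable} we can choose $\ell$ so that $x_{m+\ell}\le x_m/2$ for all large $m$. $\blacksquare$

\stat{Lemma 3.4} \emph{Let $R_m(y)=\max_{a,b}\log(\mu_m^a(y)/\mu_m^b(y))$. Under (A), for all large $m$ and all $a$,}
\[
\mu_m^a(R_m>1/m)\le2^{-m^3}.
\]

\stat{Proof.} By Birkhoff's theorem \cite{Bir}, there is $\tau\in(0,1)$ such that the oscillation of $\log Pv$ is at most $\tau$ times that of $\log v$, for every positive vector $v$. If $y_1,\dots,y_r$ are the parts of $y$ below the children of the root, it follows that
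\[
R_{m+1}(y)\le\tau\sum_{i=1}^rR_m(y_i).
\]
Put $\eta=(1-\sqrt\tau)/r$. If $R_{m+1}>x$, then either some $R_m(y_i)$ exceeds $x/\sqrt\tau$, or two of them exceed $\eta x$. Given the root, the $y_i$ are independent. So $u_m(x)=\sup_{m'\ge m}\max_a\mu_{m'}^a(R_{m'}>x)$ satisfies
\[
u_{m+1}(x)\le r\,u_m(x/\sqrt\tau)+r^2u_m(\eta x)^2.
\]
The function $u_m(x)$ is nonincreasing in $m$ and $x$, and vanishes for $x\ge\log\Lambda$. Iterating in the first term, we get
\begin{equation}\label{square}
u_{m+j}(x)\le r^{j+2}u_m(\eta x)^2\qquad\text{whenever }x\tau^{-j/2}\ge\log\Lambda.
\end{equation}

Now let $k=\lceil3\log_2m\rceil$ and $x_0=\eta^k/m\ge m^{-C}$. A single $j=O(\log m)$ is admissible in \eqref{square} for all $x\ge x_0$, and $\Gamma=r^{j+2}\le m^C$. Applying \eqref{square} $k$ times gives
\[
\Gamma u_m(1/m)\le\big(\Gamma u_{m-kj}(x_0)\big)^{2^k}.
\]
Since $R_m\le2\Lambda\sum_b|d\mu_m^b/d\mu_m-1|$, Lemma 3.3 and Markov's inequality give $u_m(x)\le C\theta^m/x$. As $kj=O(\log^2m)$, the quantity in parentheses is at most $1/2$ for large $m$. $\blacksquare$

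\stat{Lemma 3.5} \emph{Under (A), there is $m\ge1$ such that, for all $t\ge m$ and all $h=h(\sigma_t)\ge0$,}
\[
\Ent\big(\EE[h\mid\sigma_{t-m}]\big)\le\tfrac12\Ent h.
\]

\stat{Proof.} First take a tree of depth $m$ whose root has a positive law $\varpi$, and let $\mu=\sum_a\varpi(a)\mu_m^a$. The variable $Z_a=d\mu_m^a/d\mu-1$ is centered under $\mu$, and $|Z_a|\le\Lambda\min(1,R_m)$. By Lemma 3.4, $\int\exp(m^2Z_a^2/\Lambda^2)\,d\mu\le3$ for large $m$. Hence $\int e^{sZ_a}d\mu\le e^{Cs^2/m^2}$ for all real $s$.

The variational formula for entropy then gives $(\int Z_a\,d\nu)^2\le Cm^{-2}D(\nu\|\mu)$ for every law $\nu$ on the leaves. Let $\nu_0$ be the $\nu$-average of the posterior law of the root. Then
\begin{equation}\label{sdpi}
D(\nu_0\|\varpi)\le\chi^2(\nu_0\|\varpi)=\sum_a\varpi(a)\Big(\int Z_a\,d\nu\Big)^2\le\frac C{m^2}D(\nu\|\mu).
\end{equation}
An entropy contraction of this form passes, with the same constant, to products of reference laws and of kernels \cite{Rag}.

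Let $h_j=\EE[h\mid\sigma_j]$, $E_j=\Ent h_j$ and $E_{-1}=0$. Given the generations before $j$, the subtrees rooted in $T_j$ are independent. We apply the product form of \eqref{sdpi} conditionally to $h_{j+m}$, and average. This gives
\[
E_j-E_{j-1}\le Cm^{-2}(E_{j+m}-E_{j-1}),\qquad0\le j\le t-m.
\]
In the sum over $j$, each increment $E_i-E_{i-1}\ge0$ occurs at most $m+1$ times on the right. So $E_{t-m}\le C(m+1)m^{-2}E_t$, and it remains to take $m$ large. $\blacksquare$

\bigskip
For a function $f$ on $\Omega_t$ and $u\in T_t$, let $\nabla_uf(x)$ be the maximum of $|f(x')-f(x)|$ over the $x'$ which agree with $x$ off $u$.

\stat{Proof of Theorem 3.1} Take $m$ from Lemma 3.5. Let $X=\sigma_t$, and let $Z=\sigma_{t-m}$ if $t\ge m$, while $Z$ is constant if $t<m$.

i) Let $Y\sim K_t'(X,\cdot)$. We use two known facts about pairs of finite random variables.

First, for $\alpha,\beta\in(0,1)$, the inequality $\EE[f(X)g(Y)]\le\|f\|_{1/\alpha}\|g\|_{1/\beta}$ holds for all $f,g\ge0$ if and only if
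\begin{equation}\label{dual}
D_{XY}\ge\alpha D_X+\beta D_Y
\end{equation}
for every other law $\xi$ of the pair \cite{CC}. Here each $D$ is the relative entropy of the indicated marginal of $\xi$ with respect to the true one. Second, if the pair has full support, then the inequality holds with $\alpha=1/2$ and some $\beta\in(1/2,1)$, and it is preserved under independent products \cite{AG}.

Given $Z$, our pair is a product of independent pairs with full support, whose laws come from a finite list that does not depend on $t$. So \eqref{dual} holds conditionally on $Z$, with $\alpha=1/2$ and a fixed $\beta\in(1/2,1)$.

Take any law $\xi$ of $(X,Y)$, and extend it to $Z$ using the true conditional law of $Z$ given $X$. Then $D_{ZXY}=D_{XY}$, $D_{ZX}=D_X$ and $D_{ZY}\ge D_Y$. The chain rule and the conditional inequality give
\[
D_{XY}-D_Z\ge\tfrac12(D_X-D_Z)+\beta(D_Y-D_Z).
\]
By Lemma 3.5, $D_Z\le D_X/2$. So \eqref{dual} holds without conditioning for $\alpha=3/4-\beta/2$, and $\alpha+\beta>1$. Equivalently, $\|K_t'g\|_{1/(1-\alpha)}\le\|g\|_{1/\beta}$. Apply this to $|g|^{2\beta}$ and use $|K_t'g|^{2\beta}\le K_t'(|g|^{2\beta})$. We obtain i) with $q=2\beta/(1-\alpha)>2$.

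ii) Lemma 3.5 gives $\Ent(f^2)\le2\,\EE\Ent(f^2\mid Z)$. Given $Z$, the law of $X$ is a product of laws with full support from a finite list. Each of these satisfies a logarithmic Sobolev inequality, so by tensorization
\begin{equation}\label{lsi}
\Ent(f^2)\le C\,\EE\sum_{u\in T_t}(\nabla_uf)^2.
\end{equation}

Let $\psi(x)=-\log K_t(x,B)\ge0$. By \eqref{harnack}, $\nabla_u\psi\le\log\Lambda$. We claim that
\begin{equation}\label{selfb}
\sum_u(\nabla_u\psi)^2\le C\psi.
\end{equation}
Let $\nu$ be $K_t(x,\cdot)$ conditioned on $B$, so that $D(\nu\|K_t(x,\cdot))=\psi(x)$. Let $D_u$ be the relative entropy between the marginals of these two laws on the children of $u$. Since $K_t(x,\cdot)$ is a product, $\sum_uD_u\le\psi(x)$.

If $x'$ agrees with $x$ off $u$, then $K_t(x',B)/K_t(x,B)=\int L\,d\nu$, where $L=K_t(x',\cdot)/K_t(x,\cdot)$. The function $L$ depends only on the children of $u$, lies in $[1/\Lambda,\Lambda]$, and has mean one under $K_t(x,\cdot)$. Pinsker's inequality gives $\nabla_u\psi(x)\le C\sqrt{D_u}$, and \eqref{selfb} follows.

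The Poincar\'e inequality implied by \eqref{lsi} now gives $\operatorname{Var}\psi\le C\EE\psi$. Since $\EE e^{-\psi}\ge1/2$, the event $\psi\le\log4$ has probability at least $1/3$. Hence $(\EE\psi-\log4)_+^2\le C\EE\psi$, and so $\EE\psi\le C$.

We finish with Herbst's argument for self-bounding functions (see \cite{BLM}). Let $G(s)=\log\EE e^{s\psi}$. For $0<s\le1$, inequality \eqref{lsi} with $f=e^{s\psi/2}$, together with \eqref{selfb} and $\nabla_u\psi\le\log\Lambda$, gives
\[
sG'(s)-G(s)\le C_1s^2G'(s)
\]
for some $C_1\ge1$. So $G(s)(1/s-C_1)$ is nonincreasing, and its limit at $0$ is $\EE\psi$. At $s=1/(2C_1)$ we get $G(s)\le2s\EE\psi\le C$. $\blacksquare$

\section{Minimal cost of self-correction}

We now prove the converse to Theorem 2.1.

\stat{Theorem 4.1} \emph{Assume (A). There are $c,C>0$, depending only on $r$ and $P$, such that the following hold for $n\ge2$.}
\begin{description}
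\item[i)] \emph{Every scheme satisfies}
\[
\Delta_n\le\max_\pm\PP^\pm(N_n>cn\log n)+Cn^{-c}.
\]
\item[ii)] \emph{Every symmetric scheme satisfies}
\[
\Delta_n\le C\,\frac{\EE N_n}{n^2}+Ce^{-cn}.
\]
\emph{If moreover $F_t\le ct$ for all large $t$, then $\Delta_n\to0$.}
\end{description}

Together with Theorem 2.1 and Markov's inequality, this gives the result announced in the introduction.

\stat{Corollary 4.2} \emph{Assume (A). For fixed $\delta\in(0,\Delta^*)$, the infimum of $\EE N_n$ over the schemes with $\Delta_n\ge\delta$ is $\Theta(n\log n)$. For fixed $\delta\in(0,\Delta^*_\sym)$, the infimum over the symmetric schemes with $\Delta_n\ge\delta$ is $\Theta(n^2)$. The implied constants depend on $r$, $P$ and $\delta$.}

\bigskip
By \eqref{harnack}, each change can multiply the probability of a later event by $\Lambda$. The first lemma shows that hypercontractivity discounts these factors geometrically, so that only recent changes count.

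It is convenient to allow \emph{processes with memory}. In these, $X_0=Y_0$ is a fixed symbol, $X_t$ is any randomized function of the history up to $Y_t$, and $Y_{t+1}$ has conditional law $K_t(X_t,\cdot)$. Take $q$ from Theorem 3.1 with $P'=P$, take $\theta$ from Lemma 3.3, and put
\[
\kappa=\max(2/q,\sqrt\theta)<1,\qquad W_t=\log\Lambda\sum_{s<t}\kappa^{t-1-s}F_s.
\]
Then $\sum_{t\le n}W_t\le CN_n$.

\stat{Lemma 4.3} \emph{Assume (A). For every process with memory, every $t$ and every $g\ge0$,}
\[
\EE\big[g(Y_t)e^{-W_t}\big]\le C_0\|g\|_{L^2(\mu_t)},\qquad C_0=(\min_a\pi(a))^{-1/2}.
\]

\stat{Proof.} The case $t=0$ is clear. We have $W_{t+1}=\kappa W_t+F_t\log\Lambda$. So \eqref{harnack}, Jensen's inequality, the induction hypothesis and Theorem 3.1 i) give in turn
\begin{align*}
\EE\big[g(Y_{t+1})e^{-W_{t+1}}\big]&\le\EE\big[K_tg(Y_t)e^{-\kappa W_t}\big]
\le\Big(\EE\big[(K_tg(Y_t))^{1/\kappa}e^{-W_t}\big]\Big)^\kappa\\
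&\le C_0^\kappa\|K_tg\|_{2/\kappa}\le C_0\|g\|_2.\qquad\blacksquare
\end{align*}

\stat{Proof of Theorem 4.1 i)} Let $\nu_t^\pm$ be the law of $Y_t$ under $\PP^\pm$, and let $L_t=\Phi_tK_t$. The measures $\alpha_t^\pm=(\nu_t^\pm-\nu_t^\mp)_+$ have a common mass $d_t$, with $d_0=1$ and $d_n\ge\Delta_n$. Since $\nu_{t+1}^+-\nu_{t+1}^-=\alpha_t^+L_t-\alpha_t^-L_t$, we have
\begin{equation}\label{overlap}
\alpha_{t+1}^\pm\le\alpha_t^\pm L_t,\qquad d_t-d_{t+1}=\sum_y\min\big(\alpha_t^+L_t(y),\alpha_t^-L_t(y)\big).
\end{equation}
We show that the last sum is not too small at most times.

Under $\PP^\pm$, use additional randomness to declare the process dead at time $t+1$ with probability $1-\alpha_{t+1}^\pm(Y_{t+1})/\alpha_t^\pm L_t(Y_{t+1})$, if it is still alive. By the Markov property and induction,
\[
\PP^\pm(\text{alive at }t,\ Y_t=y)=\alpha_t^\pm(y).
\]
Fix $b\ge0$ and let $G=\{\text{alive at }n,\ N_n\le bn\}$. Then $\PP^\pm(G)\ge\delta$, where
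\[
\delta=\Delta_n-\max_\pm\PP^\pm(N_n>bn).
\]
We may suppose $\delta>0$. Let $\EE_G^\pm$ be expectation under $\PP^\pm$ conditioned on $G$. On $G$ we have $\sum_{t<n}(W_t+F_t)\le Cbn$. So at least $n/2$ of the times $t<n$ satisfy $\EE_G^\pm(W_t+F_t)\le Cb$ for both signs. Fix such a $t$.

Let $B\subseteq\Omega_{t+1}$ have $\mu_{t+1}(B)\ge1/2$, and let $\psi=-\log K_t(\cdot,B)$. By Jensen's inequality, Lemma 4.3 and Theorem 3.1 ii),
\[
\delta\exp\EE_G^\pm\big[\tfrac c2\psi(Y_t)-W_t\big]\le\EE^\pm\big[e^{c\psi(Y_t)/2-W_t}\big]\le C.
\]
Therefore $\EE_G^\pm\psi(Y_t)\le C(1+b+\log(1/\delta))$. Using \eqref{harnack} and Jensen's inequality again,
\begin{align*}
\alpha_t^\pm L_t(B)&=\EE^\pm\big[K_t(X_t,B);\ \text{alive at }t\big]\\
&\ge\delta\,\EE_G^\pm\big[\Lambda^{-F_t}e^{-\psi(Y_t)}\big]\ \ge\ \delta^Ce^{-C(1+b)}.
\end{align*}

The sum in \eqref{overlap} equals $\alpha_t^+L_t(B_0)+\alpha_t^-L_t(B_0^c)$, where $B_0=\{\alpha_t^+L_t\le\alpha_t^-L_t\}$. One of $B_0$ and $B_0^c$ has $\mu_{t+1}$-measure at least $1/2$, so $d_t-d_{t+1}\ge\delta^Ce^{-C(1+b)}$. Summing over the chosen times,
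\[
1\ge\frac n2\,\delta^Ce^{-C(1+b)}.
\]
Taking $b=(\log n)/(2C)$ proves the claim. $\blacksquare$

\bigskip
For part ii) we show that an invariant observable does not notice a small multiple of $t$ recent changes. This holds even if they are made with knowledge of the starting symbol.

\stat{Lemma 4.4} \emph{Assume (A). There is $c_0>0$ with the following property. If a process with memory has $W_t\le c_0t$ almost surely, and $g:\Omega_t\to[0,1]$ is invariant under automorphisms, then}
\[
\Big|\EE g(Y_t)-\int g\,d\mu_t\Big|\le Ce^{-ct}.
\]

\stat{Proof.} We take $c_0\le1$ and $t\ge1$; the constants below do not depend on $c_0$. Let $G_s=K_s\cdots K_{t-1}g$, and write $\nabla f=\max_u\nabla_uf$. Then
\begin{equation}\label{tele}
\EE g(Y_t)-G_0(Y_0)=\sum_{s<t}I_s,\qquad I_s=\EE\big[G_s(X_s)-G_s(Y_s)\big].
\end{equation}
By Lemma 3.3, $|G_0(Y_0)-\int g\,d\mu_t|\le C\theta^t$ and $\nabla G_s\le C\theta^{t-s}$. The hypothesis gives $F_s\le Ct\kappa^{-(t-s)}$, and $\theta\le\kappa^2$. Hence
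\begin{equation}\label{old}
|I_s|\le Ct\kappa^{t-s}.
\end{equation}
This controls the old changes. For the recent ones we use the invariance of $g$.

We split the last transmission in two. Let $\Pi$ be the matrix with all rows equal to $\pi$, let $\epsilon=\frac12\min P$, and put
\[
P'=\frac{P-\epsilon\Pi}{1-\epsilon},\qquad J=(1-\epsilon)\mathrm{Id}+\epsilon\Pi.
\]
Both are stochastic with positive entries, and $P=P'J$. So $G_{t-1}=K'\tilde g$, where $K'=K'_{t-1}$ and $\tilde g=J^{\otimes T_t}g$.

Changing $z_v$ to $a$ changes $\tilde g(z)$ by the inner product, in $L^2(J^{\otimes T_t}(z,\cdot))$, of $g$ with the function $y\mapsto J(a,y_v)/J(z_v,y_v)-1$. These functions are bounded, and are orthogonal for different $v$. By Bessel's inequality, $\sum_v(\nabla_v\tilde g)^2\le C$ everywhere. Now $\tilde g$ and $\mu_{t-1}K'$ are invariant, and the automorphisms act transitively on $T_t$. Hence
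\[
\|\nabla_v\tilde g\|_{L^2(\mu_{t-1}K')}\le Cr^{-t/2}\qquad\text{for every }v\in T_t.
\]
Let $U=\max_vK'(\nabla_v\tilde g)$, and let $q'>2$ be given by Theorem 3.1 i) for $P'$. Then, with $\beta=(\frac12-\frac1{q'})\log r>0$,
\begin{equation}\label{small}
\|U\|_{L^2(\mu_{t-1})}\le\Big(\sum_v\|K'(\nabla_v\tilde g)\|_{q'}^{q'}\Big)^{1/q'}\le Ce^{-\beta t}.
\end{equation}

Next, $U$ controls the gradients of all the $G_s$. When $x_u$ is changed, resample the children of $u$ one at a time. Each intermediate configuration has law at most $\Lambda K_s(x,\cdot)$, so
\[
\nabla_u(K_sf)\le\Lambda\sum_{v\text{ child of }u}K_s(\nabla_vf).
\]
The same holds for $K'$, with another constant. By induction,
\begin{equation}\label{grad}
\nabla G_s\le C^{t-s}U_s,\qquad\text{where }U_s=K_s\cdots K_{t-2}U\text{ and }U_{t-1}=U.
\end{equation}

Let $X_s^j$ be obtained from $Y_s$ by making only the first $\min(j,F_s)$ changes. For $s\le t-2$, consider the process with memory which follows the given one before time $s$, uses $X_s^j$ at time $s$, and makes no later change. For this process $W_{t-1}\le c_0t/\kappa$, and the mean of $U(Y_{t-1})$ equals $\EE U_s(X_s^j)$. Lemma 4.3 and \eqref{small} therefore give
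\[
\EE U_s(X_s^j)\le Ce^{Cc_0t-\beta t}.
\]
This also holds for $s=t-1$. Indeed, \eqref{harnack} for $K'$ gives $U(X_{t-1}^j)\le C^{F_{t-1}}U(Y_{t-1})$, and $F_{t-1}\le c_0t/\log\Lambda$. Using \eqref{grad} and summing over $0\le j<Ct\kappa^{-(t-s)}$, we obtain
\begin{equation}\label{recent}
|I_s|\le t\,C_2^{t-s}e^{C_2c_0t-\beta t}
\end{equation}
for a constant $C_2>1$.

Choose $c_0$ and $c_1>0$ so that $C_2c_0\le\beta/4$ and $c_1\log C_2\le\beta/4$. In \eqref{tele}, use \eqref{recent} when $t-s\le c_1t$ and \eqref{old} otherwise. The total is at most $t^2e^{-\beta t/2}+Ct\kappa^{c_1t}$. $\blacksquare$

\stat{Proof of Theorem 4.1 ii)} Fix $t\le n$. For a symmetric scheme the laws $\nu_t^\pm$ are invariant, and so is the indicator $g$ of $\{\nu_t^+>\nu_t^-\}$.

Stop all corrections from the first time $s$ at which the correction of generation $s$ would make the partial sum defining $W_t$ exceed $c_0t$. The result is a process with memory to which Lemma 4.4 applies. Its value of $Y_t$ agrees with the original one on the event $\{W_t\le c_0t\}$. Therefore
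\begin{equation}\label{symm}
\Delta_n\le\EE^+g(Y_t)-\EE^-g(Y_t)\le\sum_\pm\PP^\pm(W_t>c_0t)+Ce^{-ct}.
\end{equation}
Averaging over $n/2\le t\le n$, and using Markov's inequality and $\sum_{t\le n}W_t\le CN_n$, gives the first assertion. If $F_t\le ct$ for all large $t$, with $c$ small enough, then $W_n\le c_0n$ for all large $n$. Then \eqref{symm} with $t=n$ gives the second. $\blacksquare$

\section{Majority reconstruction: the exact trade-off}

The schemes of section 2 keep the information in a tiny part of each generation, where a reader who only takes the majority will miss it. For such a reader the cost is exponential, and it can be computed exactly.

Let $\mathcal A=\{-1,1\}$, $a_\pm=\pm1$ and $P(a,a)=(1+p)/2$, with $p>0$ and $\rho=rp^2<1$. Let $\omega(N)$ be the total variation distance between $N$ noisy copies of $+1$ and $N$ noisy copies of $-1$. It is attained by their majority, with ties broken at random.

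Any two laws $K_{t-1}(x,\cdot)$ are at distance at most $\omega(r^t)$, so every scheme has
\begin{equation}\label{dob}
\Delta_n\le\prod_{t=1}^n\omega(r^t).
\end{equation}
Setting each generation equal to its majority gives equality. Thus $\Delta^*=\Delta^*_\sym=\prod_{t\ge1}\omega(r^t)$.

Let $S_t$ be the sum of the signals in $X_t$. Let $\Delta_n^{\mathrm{maj}}(B)$ be the supremum of $\PP^+(S_n>0)-\PP^-(S_n>0)$ over the schemes with $N_n\le B$ almost surely. Put $\zeta=pr$, $v^2=(1-p^2)/(1-\rho)$ and
\[
H_n(B)=\begin{cases}2B&\text{if }\zeta\le1,\\[1mm]
\displaystyle\min_{0\le t\le n}\zeta^{n-t}\Big(2B+\frac{\zeta-1}{r-1}\,r^t\Big)&\text{if }\zeta>1.\end{cases}
\]

\stat{Theorem 5.1} \emph{Let $0<p<r^{-1/2}$ and let $\mathcal N$ be a standard normal variable. As $n\to\infty$, uniformly in $B\ge0$,}
\[
\Delta_n^{\mathrm{maj}}(B)=\Delta^*\;\PP\Big(|\mathcal N|\le\frac{H_n(B)}{v\,r^{n/2}}\Big)+o(1).
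\]

For $\zeta>1$ and $1\le B\le r^n$, the minimum is of order $\zeta^nB^{\log(1/p)/\log r}$. Equating $H_n(B)$ with $r^{n/2}$ gives the exponent $\gamma$ of the introduction.

\stat{Proof.} It suffices to consider sequences $B=B_n$ along which $H_n(B)/(vr^{n/2})$ has a limit $x\in[0,\infty]$.

Write $S_t=\zeta S_{t-1}+\xi_t+A_t$, where $A_t$ is the effect of the correction, so that $|A_t|\le2F_t$. Given the past, $\xi_t$ is a sum of $r^t$ independent bounded centered variables, each of variance $1-p^2$. Then
\[
S_t=\zeta^tS_0+Z_t+V_t,\qquad Z_t=\sum_{s=1}^t\zeta^{t-s}\xi_s,\qquad V_t=\sum_{s=1}^t\zeta^{t-s}A_s.
\]
Since $\zeta^2=\rho r$, we have $\zeta^n=o(r^{n/2})$ and $\EE Z_t^2=(1-\rho^t)v^2r^t$. The conditional variances do not depend on the scheme, and each vertex contributes $o(r^{n/2})$ to $Z_n$. By the martingale central limit theorem, $Z_n/(vr^{n/2})$ converges in law to $\mathcal N$ along any sequence of schemes. This remains true conditionally on the history up to a fixed time $t_0$.

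\medskip
\emph{Upper bound.} If $x=\infty$, use \eqref{dob}. If $x<\infty$, we claim that $|V_n|\le H_n(B)+o(r^{n/2})$ in probability. For $\zeta\le1$ this is clear. For $\zeta>1$ and $1\le t\le n$, summing $A_s=V_s-\zeta V_{s-1}$ gives
\[
\sum_{s<t}A_s=\zeta V_{t-1}-(\zeta-1)\sum_{s<t}V_s.
\]
Since $\sum_{s=t}^n|A_s|\le2B-\sum_{s<t}A_s$, we obtain
\[
V_n\le\zeta^{n-t}\Big(\zeta V_{t-1}+\sum_{s=t}^n|A_s|\Big)\le\zeta^{n-t}\Big(2B+(\zeta-1)\sum_{s<t}V_s\Big).
\]
The final bound also holds for $t=0$.

Now $V_s\le r^s+\zeta^s+|Z_s|$. If $t$ attains the minimum in $H_n(B)$, then $V_n$ exceeds $H_n(B)$ by at most a variable of mean $C\zeta^{n-t}r^{t/2}=C\rho^{(n-t)/2}r^{n/2}$. Moreover $H_n(B)\ge cp^{n-t}r^n$, so $x<\infty$ forces $n-t\to\infty$. The same argument applies to $-V_n$, which proves the claim. It also works conditionally on the history up to $t_0$, with $C$ depending on $t_0$.

It follows that $\PP^\pm(S_n>0\mid X_{t_0})$ lies, up to $o(1)$, between $\PP(\mathcal N>x)$ and $\PP(\mathcal N>-x)$. This interval has length $\PP(|\mathcal N|\le x)$. By the Markov property, the conditional probability is the same function of $X_{t_0}$ for both signs. So the majority advantage is at most $\Delta_{t_0}\PP(|\mathcal N|\le x)+o(1)$. Apply \eqref{dob} and let $t_0\to\infty$.

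\medskip
\emph{Lower bound.} The case $x=0$ is trivial, and $x=\infty$ follows from finite $x$ by reducing $B$. So let $0<x<\infty$, which implies $B\to\infty$. Set each generation up to $t_0$ equal to its majority, and let $s$ be the resulting sign. Then
\[
\PP^+(s=1)-\PP^-(s=1)=\prod_{t=1}^{t_0}\omega(r^t)\ge\Delta^*.
\]
It is enough to continue within the budget so that, given either value of $s$, the event $sS_n>0$ has probability at least $\PP(\mathcal N>-x)-\epsilon-o(1)$, where $\epsilon\to0$ as $t_0\to\infty$.

Suppose $\zeta\le1$, so that $B$ is of order $r^{n/2}$. Carry $s$ to generation $n$ as in Theorem 2.1 i), using $O(n\log n)$ changes. Spend the rest of the budget there, turning signals $-s$ into $s$. Enough such signals exist with probability tending to one. Outside an event of probability $\epsilon+o(1)$ we get $sV_n=2B-O(n\log n)$, as required.

Suppose $\zeta>1$. Give generation $t$ the allowance $f_t=r^t$ for $t\le t_0$, and $f_t=(1-p)r^t/2+r^{2t/3}$ for $t>t_0$. Let $\ell$ be the first generation with $f_1+\dots+f_\ell>B$, and reduce its allowance to what remains of $B$. For $t_0<t\le\ell$, turn as many minority signals into the majority as the allowance permits. After $\ell$, do nothing. Since $B$ is of order $r^\ell$ and $0<x<\infty$, both $\ell$ and $n-\ell$ tend to infinity.

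By Hoeffding's inequality and induction, outside an event of probability $\epsilon$, each $Y_t$ with $t_0<t\le\ell$ has $(1-p)r^t/2$ signals $-s$, up to an error $r^{2t/3}$. Then $X_t\equiv s$ for $t_0\le t<\ell$, and
\[
sS_\ell=pr^\ell+2B-\frac{(1-p)r^\ell}{r-1}+o(r^\ell)=2B+\frac{\zeta-1}{r-1}\,r^\ell+o(r^\ell).
\]
Hence $s\zeta^{n-\ell}S_\ell\ge(1-o(1))H_n(B)$. Finally, given $X_\ell$, the variable $(S_n-\zeta^{n-\ell}S_\ell)/(vr^{n/2})$ converges in law to $\mathcal N$, because $n-\ell\to\infty$. This gives the required probability. $\blacksquare$

\end{document}
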